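# Using the Density of the Propensity Score to Debias Confidence Bands for the Marginal Treatment Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the propensity score must be estimated for uniform inference on the marginal treatment effect (MTE) function, when all that is known about the first stage is a bound $r_n$ on its error. The answer depends on the smoothness of the density of the true propensity score. That smoothness reveals the oscillating part of the first-stage mean squared error and permits a second-order bias correction. Under the smoothness conditions of Tsuda, Jin, and Okui (2025), the minimax uniform error is $(\log n/n)^{2/7}+r_n^{3/2}$. Their analytic critical value, applied to the corrected estimator, gives an asymptotically exact band when $r_n\le h^{4/3}$, where $h$ is the bandwidth; their own condition is $r_n=o(h^3)$. The required first-stage rate thus falls from $n^{-3/7}$ to $n^{-4/21}$, and the exponent $4/21$ is sharp. We also obtain the minimax rate for general smoothness of the MTE and of the density.

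*Keywords*: marginal treatment effect; uniform confidence band; generated regressor; structure-agnostic estimation; minimax rate.

*JEL Classification*: C12, C14, C21, C26.

## 1 Introduction

The marginal treatment effect (MTE) describes how the gain from a treatment varies with the unobserved reluctance to take it (Heckman and Vytlacil, 2005). It is identified as the derivative of the mean outcome with respect to the propensity score. The score has to be estimated first, and differentiation magnifies its error.

Tsuda, Jin, and Okui (2025), henceforth TJO, construct a uniform confidence band for the MTE from a local quadratic regression on the estimated score. They assume that the outcome regression has three derivatives and that the density of the score has two. They also require the first-stage error to be $o_P(h^3)$, where $h$ is an undersmoothed bandwidth, so the first stage must converge faster than $n^{-3/7}$. A probit model meets this requirement. A nonparametric estimator of a twice differentiable score does not, even with one instrument.

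This paper asks how inaccurate the first stage can be, and whether the assumption on the density has any bearing on the answer. We suppose only that the estimated score is within $r_n$ of the true one. Under TJO's smoothness conditions, the best possible uniform error for the MTE is of order

$$(\log n/n)^{2/7}+r_n^{3/2}.$$

The rate for a known score is therefore attainable if and only if $r_n=O((\log n/n)^{4/21})$. This is slower than the familiar $n^{-1/4}$ requirement of debiased machine learning. We construct a band with TJO's critical value that is asymptotically exact when $r_n\le h^{4/3}$. By the rates in Stone (1982), this accommodates a twice differentiable score that depends on as many as six variables.

The assumption on the density is essential to this result. If the outcome regression has smoothness $s>2$ and the density has smoothness $\gamma\ge0$, the first stage contributes exactly $r_n^{\kappa}$ to the minimax rate, where

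$$\kappa=\kappa(s,\gamma):=\min\left\{2-\frac{2}{\max(s,\gamma+2)},\ \frac{3(s-1)}{s+1}\right\}.\tag{1.1}$$

For $s=3$, the exponent is $4/3$ when $\gamma\le1$, increases on $1\le\gamma\le2$, and equals $3/2$ when $\gamma\ge2$. The entire gain comes from the second derivative of the density.

The reason is as follows. A standard correction based on the treatment residual leaves a bias proportional to the local mean squared error of the first stage. An error bound alone does not make this quantity estimable. However, the MTE is a derivative, so the damage comes from rapid variation in the mean squared error rather than from its level. Given the observable distribution, such variation would leave ripples in the density of the true score. Smoothness of the density excludes these ripples and so lets us estimate the rapid variation. The resulting correction adds one kernel average to the local polynomial equations and needs no model for the first-stage error.

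Section 2 sets out the model, Section 3 the estimator, and Section 4 the band. Section 5 establishes coverage, Section 6 proves optimality, and Section 7 concludes. Proofs are in the appendices.

### 1.1 Related literature

The model, the use of a local quadratic fit, and the critical value follow TJO. Our Gaussian approximation also follows their route, through Chernozhukov, Chetverikov, and Kato (2014) and a stationary Gaussian process.

Mammen, Rothe, and Schienle (2012) analyze plug-in nonparametric regression on a generated covariate. The closest work on debiasing is Wu, Bonvini, Kennedy, Brand, and Xie (2026). They correct a regression on an estimated propensity score using the treatment residual, and our first correction is a version of that idea. Their target is the level of the regression, and they allow the outcome to depend on the covariates beyond the score. Their bounds retain a term quadratic in the first-stage error, and they leave lower bounds to future work. Patel, DiTraglia, and Burgess (2026) develop efficient estimators of MTE parameters that are insensitive to small errors in the score. Huber and Lee (2026) give pointwise inference for complier effects conditional on estimated scores when the first-stage error is negligible relative to the second-stage sampling error.

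Describing a first stage only by an error bound is the structure-agnostic formulation of Balakrishnan, Kennedy, and Wasserman (2023). They, and Jin and Syrgkanis (2024), show that first-order debiasing is optimal for several functionals. We borrow from this literature the device of hiding a nuisance perturbation on a very fine random partition. Higher-order corrections are known when the first-stage error is well approximated by a working space (Robins, Li, Tchetgen, and van der Vaart, 2008; Chernozhukov and Shi, 2026), and in partially linear models with non-Gaussian treatment noise (Mackey, Syrgkanis, and Zadik, 2018). Ours uses a different source of information, the marginal density of the true score.

The link between a small error variance and derivatives of a density is familiar from measurement error models (Chesher, 1991). Evdokimov and Zeleneev (2024) use small-error expansions and an instrument to correct for an error variance that depends on the regressor. To our knowledge, the density-based correction below and the exponent (1.1) are new.

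### 1.2 Notation

We write $\mathbb E_n$ for a sample average, $\mathbb G_n:=\sqrt n(\mathbb E_n-E)$, and $*$ for convolution. Primes denote derivatives. The band covers $\mathcal P\times\mathcal X$, where $\mathcal P=[a_0,b_0]$ with $a_0<b_0$ and $\mathcal X$ is bounded. We fix an open interval $I\supset\mathcal P$ whose closure lies in $(0,1)$.

For $t>0$ and $m=\lceil t\rceil-1$, let $\mathcal H^t(L)$ consist of the functions on $I$ whose derivatives of orders $0,\dots,m$ are bounded by $L$ and which satisfy $|\phi^{(m)}(u)-\phi^{(m)}(v)|\le L|u-v|^{t-m}$. The class $\mathcal H^0(L)$ consists of the functions bounded by $L$. Constants in $\lesssim$, $O$, and $O_P$ are uniform over the model, and statements involving $(p,x)$ refer to the supremum over $\mathcal P\times\mathcal X$. The positive constants $c$ and $C$ may vary between occurrences.

## 2 Framework

We observe $n$ independent copies of $(Y,D,Z)$, where $Y=DY_1+(1-D)Y_0$. The covariate vector $X$ is part of $Z$ and contains no constant. It may be absent.

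**Assumption 1.** $D=1\{P\ge V\}$, where $P=P(Z)\in[0,1]$ and $V$ is uniform on $(0,1)$ and independent of $Z$. For $j=0,1$, $Y_j=\beta_j^\top X+U_j$ with $E[U_j\mid V,Z]=E[U_j\mid V]$.

Put $W:=(X^\top,DX^\top)^\top$, $\beta:=(\beta_0^\top,(\beta_1-\beta_0)^\top)^\top$, and $\tilde Y:=Y-\beta^\top W$. Then

$$E[D\mid Z]=P,\qquad E[\tilde Y\mid Z]=\Lambda(P),\qquad MTE(p,x)=(\beta_1-\beta_0)^\top x+\Lambda'(p),$$

where $\Lambda(p):=E[U_0]+\int_0^pE[U_1-U_0\mid V=v]\,dv$. We denote the density of $P$ on $I$ by $f$.

The researcher has an estimate $\hat P$, with values in $[0,1]$, trained on separate data. We condition on those data and write $Q:=\hat P(Z)$. Remark 1 covers cross-fitting.

## 3 Estimation

For a twice continuously differentiable $\phi$, define

$$\mathsf T\phi:=\phi(Q)+\phi'(Q)(D-Q),\qquad N(t):=|P-t|\,1\{t\text{ lies between }Q\text{ and }P\}.$$

Taylor's formula gives

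$$E[\mathsf T\phi\mid Z]=\phi(P)-\int\phi''(t)N(t)\,dt,\qquad\int N(t)\,dt=\tfrac12(P-Q)^2.\tag{3.1}$$

The function $\nu(t):=E[N(t)]$ thus records where the first-stage mean squared error is located. If $\phi$ is supported in $I$, then

$$\int\phi''\nu=\int\phi f-E[\mathsf T\phi].\tag{3.2}$$

The last term can be estimated by an average. The term $\int\phi f$ is small if $f$ is smooth and $\phi$ has narrow support and vanishing moments.

To exploit this, take a higher-order kernel $M$ and a second bandwidth $H$, and set

$$G(u):=\tfrac12|u|-\tfrac12\int|u-v|M(v)\,dv,\qquad G_H(u):=HG(u/H),$$

with the convention $G'(0)=0$. Our estimator of the oscillating part of $\nu$ is

$$\hat\nu(t):=-\mathbb E_n\big[G_H(Q-t)+G_H'(Q-t)(D-Q)\big].\tag{3.3}$$

Next we correct the local polynomial fit of degree $k:=\lceil s\rceil-1$. For a kernel $K$, a bandwidth $h$, and $p\in\mathcal P$, let

$$e_j(t):=\Big(\frac{t-p}{h}\Big)^j,\qquad w_j(t):=\frac1hK\Big(\frac{t-p}h\Big)e_j(t),\qquad w:=(w_0,\dots,w_k)^\top .$$

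Define the matrix $\hat A(p)$, indexed by $0\le j,l\le k$, by

$$\hat A_{jl}:=\mathbb E_n[w_{j+l}(Q)]+\frac lh\,\mathbb E_n[w_{j+l-1}(Q)(D-Q)]+\frac{l(l-1)}{h^2}\int w_{j+l-2}\,\hat\nu,\tag{3.4}$$

omitting terms with a zero coefficient. The first term is the usual design matrix. The other two are the first- and second-order corrections. For any outcome variable $U$, define the fitted coefficients and residual

$$\hat\theta(p;U):=\hat A(p)^{-1}\mathbb E_n[w(Q)U],\qquad U^\perp(p):=U-\sum_{l=0}^k\hat\theta_l(p;U)\,\mathsf Te_l .$$

For a vector $U$, these are defined componentwise.

We obtain $\hat\beta$ from the linear equations

$$\mathbb E_n\big[w_0(Q)X\{Y^\perp(p)-W^\perp(p)^\top\hat\beta\}\big]=0,\qquad p\in\{a_0,b_0\}.\tag{3.5}$$

With $\hat\theta(p):=\hat\theta(p;Y-\hat\beta^\top W)$, the estimator is

$$\widehat{MTE}(p,x):=(\hat\beta_1-\hat\beta_0)^\top x+\hat\theta_1(p)/h .$$

The proofs show that the required inverses exist with probability tending to one.

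## 4 Uniform confidence band

For the band we take TJO's smoothness conditions, $s=3$ and $\gamma=2$. The fit is then quadratic, $M$ is a fourth-order kernel, and $H=h^{2/3}$. Let $g(u):=uK(u)$ and $\mu_j:=\int u^jK(u)\,du$. Define

$$\hat\varepsilon(p):=Y-\hat\beta^\top W-\hat\theta_0(p)-\hat\theta_1(p)\frac{D-p}{h},\qquad \hat\sigma^2(p):=\frac{\int g^2}{\mu_2^2\,\hat A_{00}^2}\,\mathbb E_n[w_0(Q)\hat\varepsilon(p)^2].$$

The band is

$$\widehat{MTE}(p,x)\pm c_{1-\alpha}\frac{\hat\sigma(p)}{\sqrt{nh^3}},\tag{4.1}$$

where $c_{1-\alpha}$ is TJO's critical value:

$$c_{1-\alpha}:=\Big(\ell_n^2-2\log\log\big[(1-\alpha)^{-1/2}\big]\Big)^{1/2},\qquad \ell_n^2:=2\log\frac{\sqrt\lambda\,(b_0-a_0)}{2\pi h},\qquad\lambda:=\frac{\int (g')^2}{\int g^2}.$$

## 5 Asymptotic Theory

We state the assumptions for general $s>2$ and $\gamma\ge0$, derive a linear expansion in three lemmas, and then establish coverage.

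**Assumption 2.** $f\in\mathcal H^\gamma(L)$ and $f\ge1/L$ on $I$.

**Assumption 3.** $\Lambda\in\mathcal H^s(L)$ and $E[\tilde Y^4\mid Z]\le L$.

**Assumption 4.** $|X|\le L$. The components of $m_X(p):=E[X\mid P=p]$ belong to $\mathcal H^1(L)$. The eigenvalues of $\Sigma(p):=\operatorname{Var}(X\mid P=p)$ are at least $1/L$ on $I$.

**Assumption 5.** $|Q-P|\le r_n$ almost surely, where $r_n\to0$.

Let $\mathcal M(r_n)$ be the set of pairs, consisting of a distribution and a function $\hat P$, that satisfy Assumptions 1–5. Neither $P$ nor $\hat P$ need be continuous in $Z$, and $Q$ need not have a density. Unlike TJO, we bound the covariates and condition the fourth moment on $Z$. We do not assume that a root-$n$ consistent estimator of $\beta$ is available.

**Assumption 6.** $K$ and $M$ are even, continuously differentiable, supported in $[-1,1]$, and integrate to one. Moreover, $K\ge0$, and $\int u^jM(u)\,du=0$ for integers $1\le j<\gamma+2$.

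**Assumption 7.** $h\to0$ and $h\ge n^{-1/5}$. With $r:=h^{(s-1)/\kappa}$, we have $r_n\le r$ and $H=r^{2/(\gamma+2)}$.

For $(s,\gamma)=(3,2)$, this means $r_n\le h^{4/3}$ and $H=h^{2/3}$.

Let $\varepsilon(p):=\tilde Y-\Lambda(p)-\Lambda'(p)(D-p)$. Put $\varepsilon:=\varepsilon(P)$ when $P\in I$, and $\varepsilon:=0$ otherwise. Then $E[\varepsilon\mid Z]=0$. The last assumption is needed only for the band.

**Assumption 8.** The function $v(p):=f(p)E[\varepsilon^2\mid P=p]$ belongs to $\mathcal H^1(L)$ and is at least $1/L$ on $I$.

Fix a compact interval $I_0\subset I$ with $\mathcal P$ in its interior. The first lemma shows that $\hat\nu$ estimates $\nu$ up to a slowly varying function.

**Lemma 1.** *Under Assumptions 1–7, for large $n$ there is a function $B$ such that*

$$E\int\omega\hat\nu=\int\omega\,(\nu-B)$$

*for every continuous $\omega$ supported in $I_0$. For $t,u\in I_0$,*

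$$|B(t)|\lesssim r^2,\qquad|B(t)-B(u)|\lesssim r^2|t-u|/H.$$

The error $B$ can be as large as $\nu$ itself. Because it varies slowly, its leading effect falls on the intercept of the local fit. To state this, let $\iota_0,\dots,\iota_k$ be the coordinate vectors and put

$$\theta_l(p):=\frac{h^l\Lambda^{(l)}(p)}{l!},\qquad S_{jl}(p):=E[w_{j+l}(P)],$$

$$\delta_n:=\sqrt{\frac{\log n}{nh}},\qquad\zeta_n:=\sqrt h+\frac rh+\sqrt{\frac{\log n}{nh^4}}.$$

Since $\kappa<s-1$, we have $\zeta_n\to0$.

**Lemma 2.** *Under Assumptions 1–7, $S(p)^{-1}=O(1)$, $\hat A(p)=S(p)+O_P(\zeta_n)$, and*

$$\hat\theta(p;\tilde Y)-\theta(p)=\frac{\Lambda''(p)B(p)}{f(p)}\,\iota_0+S(p)^{-1}\mathbb E_n[w(P)\varepsilon]+O_P(h^s+\zeta_n\delta_n).$$

Estimating $\beta$ leaves the expansion of the slope unchanged.

**Lemma 3.** *Under Assumptions 1–7, $\hat\beta-\beta$ and $\hat\theta(p)-\theta(p)$ are $O_P(h^s+r^2+\delta_n)$, and*

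$$h\{\widehat{MTE}(p,x)-MTE(p,x)\}=\iota_1^\top S(p)^{-1}\mathbb E_n[w(P)\varepsilon]+O_P(h^s+\zeta_n\delta_n).$$

The leading term does not involve $\hat P$, and a Gaussian approximation gives the first main result.

**Theorem 4.** *Let $(s,\gamma)=(3,2)$, $h=Cn^{-\eta}$ with $1/7<\eta<1/5$, $H=h^{2/3}$, and $r_n\le h^{4/3}$. Under Assumption 6,*

$$\Pr\left(\sup_{(p,x)\in\mathcal P\times\mathcal X}\frac{\sqrt{nh^3}\,|\widehat{MTE}(p,x)-MTE(p,x)|}{\hat\sigma(p)}\le c_{1-\alpha}\right)\to1-\alpha,$$

*uniformly over the members of $\mathcal M(r_n)$ that satisfy Assumption 8. The band has width $O_P(\sqrt{\log n/(nh^3)})$.*

Taking $\eta$ close to $1/7$ covers $r_n=n^{-a}$ for every $a>4/21$. The width has the same order as that of TJO's band. Its constant differs because $\varepsilon$ contains the treatment residual.

**Remark 1.** The results also hold under cross-fitting with a fixed number of folds of equal size, provided each fitted score satisfies Assumption 5 with probability tending to one. Every bound on a sample average in the proofs applies within a fold, conditionally on that fold's training data. Averaging over folds replaces $B$ by the average of the fold-specific functions, which obeys the same bounds. The leading term of Lemma 3 is unchanged.

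## 6 Optimality

The second main result gives the exact effect of the first stage. Write $\|\cdot\|$ for the supremum norm on $\mathcal P\times\mathcal X$, and let

$$\mathcal R_n:=(\log n/n)^{(s-1)/(2s+1)}+r_n^{\kappa(s,\gamma)}.$$

**Theorem 5.** *Let $s>2$, $\gamma\ge0$, and $r_n\to0$, and let $L$ be a sufficiently large constant.*

1. *Take $h=\max\{(\log n/n)^{1/(2s+1)},\,r_n^{\kappa/(s-1)}\}$, with kernels and $H$ as in Assumptions 6 and 7. Then $\|\widehat{MTE}-MTE\|=O_P(\mathcal R_n)$ uniformly over $\mathcal M(r_n)$.*

2. *There is $c>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\widetilde{MTE}}\ \sup_{\mathcal M(r_n)}\Pr\big(\|\widetilde{MTE}-MTE\|\ge c\mathcal R_n\big)\ge\tfrac12,$$
*where the infimum is over all functions of the sample and of $\hat P$.*

3. *For $(s,\gamma)=(3,2)$, part 2 remains true if Assumption 8 is imposed and $f$ is a known constant on $I$.*

Part 2 applies to the midpoint of any band. A band with uniform asymptotic coverage $1-\alpha>1/2$ must therefore have maximal width at least $c\mathcal R_n$, with worst-case probability at least $1/2-\alpha-o(1)$. In particular, the exponent $4/3$ in Theorem 4 cannot be lowered. If $r_n=h^a$ with $0<a<4/3$ and $\eta$ is close to $1/7$, then $r_n^{3/2}$ is of larger order than $\sqrt{\log n/(nh^3)}$.

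Both corrections in (3.4) are needed, even when the density is constant. Let $p_0$ be the midpoint of $\mathcal P$.

**Proposition 1.** *Let $(s,\gamma)=(3,2)$, let $L$ be sufficiently large, and impose Assumptions 6 and 7. Each of the following holds along some sequence in $\mathcal M(r_n)$ with no covariates and with $f$ constant on $I$.*

1. *If both corrections are omitted, the error at $p_0$ is $c\,r_n/h+O_P(\delta_n/h)$ with $c>0$.*
2. *If only the second is omitted, the error at $p_0$ is $\{1+o_P(1)\}\,r_n^2/(32h)+O_P(\delta_n/h)$.*

Table 1 collects the implications for $s=3$.

**Table 1.** First-stage accuracy required for the rate $n^{-2/7}$, ignoring logarithms. The first two rows use the rate-optimal bandwidth.

| Procedure | Density of $P$ | Required $r_n$ |
|---|---|---|
| Plug-in local quadratic | even if constant | $n^{-3/7}$ |
| First-order correction only | even if constant | $n^{-3/14}$ |
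| Best possible | $\gamma\le1$ | $n^{-3/14}$ |
| Best possible | $1\le\gamma\le2$ | $n^{-(\gamma+2)/(7\gamma+7)}$ |
| Best possible | $\gamma\ge2$ | $n^{-4/21}$ |

**Remark 2.** The gain is specific to the derivative. For the level $\Lambda$, Lemma 3 with the tuning for $\gamma=0$ gives the rate $(\log n/n)^{s/(2s+1)}+r_n^2$. Step 2 of Appendix F, with the width $b$ held fixed, shows that the term $r_n^2$ cannot be improved for any $\gamma$.

## 7 Conclusion

The smoothness of the propensity score density determines how much first-stage error uniform inference on the MTE can tolerate. Under TJO's smoothness conditions, using it yields a band with the same analytic critical value at the sharp threshold $n^{-4/21}$.

Three questions remain open here. Our tuning uses $s$ and $\gamma$, and we have not studied adaptation to them. The lower bound concerns a first stage described only by its error, so further structure on $P(\cdot)$ may permit weaker conditions. Finally, the results are asymptotic, and the finite-sample behavior of the band has not been examined.

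# Appendices

## A Preliminaries

Throughout, $n$ is large. All bounds hold along arbitrary sequences in the model, which gives the asserted uniformity.

**Rates.** Assumption 7 implies $r/h\to0$ and

$$r^3/h\le h^s,\qquad r^2h^{\min(\gamma,1)}\le r^2\min(1,h/H)\le h^s.\tag{A.1}$$

The first inequality is equivalent to $\kappa\le3(s-1)/(s+1)$. The second is immediate for $\gamma\ge1$. For $\gamma<1$, it follows from $H=r^{2/(\gamma+2)}\le r^{1-\gamma}\le h^{1-\gamma}$. For the third, if $s\ge\gamma+2$, then $\kappa\le2(s-1)/s$ and hence $r^2\le h^s$. Otherwise, $r^2/H=r^{2-2/(\gamma+2)}\le r^\kappa=h^{s-1}$.

**Results from the literature.** Consider functions $\{\varphi_p:p\in\mathcal P\}$ of one observation such that

$$|\varphi_p|\le F,\qquad|\varphi_p-\varphi_{\check p}|\le nF|p-\check p|,\qquad E\varphi_p^2\le\sigma^2,$$

where $F\ge1$, $EF^q\lesssim1$ for $q=2$ or $q=4$, and $1/n\le\sigma\lesssim1$. Under any probability measure, the $L^2$ covering number at radius $\epsilon\|F\|_2$ is at most $Cn/\epsilon$ for $0<\epsilon\le1$. Also, $(E\max_{i\le n}F_i^2)^{1/2}\lesssim n^{1/q}$. Corollaries 5.1 and 2.2 of Chernozhukov, Chetverikov, and Kato (2014) therefore give the first two facts below. The third is Theorem A1 and Corollary A1 of Bickel and Rosenblatt (1973), with an equivalent normalization.

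*Fact 1.* $E\sup_p|\mathbb G_n\varphi_p|\lesssim\sigma\sqrt{\log n}+n^{1/q-1/2}\log n$. For $q=4$ and $h\ge n^{-1/5}$, this is $O((\sigma+h)\sqrt{\log n})$.

*Fact 2.* Suppose also that $q=4$, $E\varphi_p=0$, and $E|\varphi_p|^j\lesssim\sigma^2$ for $j=3,4$. Then $\sup_p|\mathbb G_n\varphi_p|$ can be coupled with the supremum of the absolute value of a centered Gaussian process with the same covariance. The coupling error is $O_P(n^{-1/4}\log^{3/2}n+\sigma^{2/3}n^{-1/6}\log n)$.

*Fact 3.* Let $\mathbb B$ be a centered stationary Gaussian process with compactly supported covariance $\rho$. Suppose that $|\rho(t)|<1$ for $t\ne0$ and that $\rho(t)=1-\lambda t^2/2+o(t^2)$ at zero, with $\lambda>0$. With $\ell^2=2\log(T\sqrt\lambda/2\pi)$, as $T\to\infty$,

$$\Pr\Big(\ell\big\{\sup_{[0,T]}|\mathbb B|-\ell\big\}\le t\Big)\to\exp(-2e^{-t}).$$

**Kernel averages.** Let $\chi$ be a fixed Lipschitz function supported in $[-1,1]$, and put $\chi_p(t):=h^{-1}\chi((t-p)/h)$. Every $w_j$ has this form. With $1_p:=1\{|P-p|\le2h\}$, for all $t$ between $Q$ and $P$, endpoints included,

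$$|\chi_p(t)|\lesssim h^{-1}1_p,\qquad|\chi_p(Q)-\chi_p(t)|\lesssim rh^{-2}1_p,\qquad E1_p\lesssim h.\tag{A.2}$$

If $E[U^4\mid Z]\lesssim1$, Fact 1 applied to $h\chi_p(Q)U$ with $\sigma\asymp\sqrt h$ gives

$$(\mathbb E_n-E)[\chi_p(Q)U]=O_P(\delta_n).\tag{A.3}$$

The same holds with $P$ in place of $Q$.

Finally, $\int\chi_p\hat\nu=-\mathbb E_n\mathsf T(G_H*\chi_p)$. The functions $G_H$ and $G_H'$ are uniformly bounded, so $\mathsf T(G_H*\chi_p)$ is bounded and is Lipschitz in $p$ with constant $C/h$. Fact 1 with $\sigma\asymp1$ gives

$$\int\chi_p\hat\nu-E\int\chi_p\hat\nu=O_P(\sqrt h\,\delta_n).\tag{A.4}$$

## B Proof of Lemma 1

The function $G$ is even and Lipschitz. It vanishes outside $[-1,1]$ because $\int M=1$ and $\int vM(v)\,dv=0$. Its distributional second derivative is the unit mass at zero minus $M$. Integrating by parts twice,

$$\int u^jG(u)\,du=-\frac{\int u^{j+2}M(u)\,du}{(j+1)(j+2)}=0\qquad\text{for integers }0\le j<\gamma.$$

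Integrating by parts once shows that $\int u^jG'(u)\,du=0$ for the same $j$. A Taylor expansion of $f$, or its boundedness when $\gamma=0$, now gives on $I_0$

$$|G_H*f|\lesssim H^{\gamma+2}=r^2,\qquad|G_H'*f|\lesssim H^{\gamma+1}=r^2/H.$$

Since $N(t)\le r1\{|P-t|\le r\}$, we have $0\le\nu\le2Lr^2$ on a fixed neighborhood of $I_0$. With $M_H(u):=M(u/H)/H$, it follows that $|M_H*\nu|\lesssim r^2$ and $|(M_H*\nu)'|\lesssim r^2/H$ on $I_0$. Thus

$$B:=G_H*f+M_H*\nu$$

satisfies both bounds in the lemma.

The function $\phi:=G_H*\omega$ is supported in $I$ and has continuous second derivative $\omega-M_H*\omega$. By (3.2), and because $G$ and $M$ are even,

$$E\int\omega\hat\nu=-E[\mathsf T\phi]=\int(\omega-M_H*\omega)\nu-\int(G_H*\omega)f=\int\omega(\nu-B).\qquad\blacksquare$$

## C Proof of Lemma 2

For a polynomial $\phi$, let $\hat\Psi_j(\phi):=\mathbb E_n[w_j(Q)\mathsf T\phi]+\int w_j\phi''\hat\nu$. Then $\hat A_{jl}=\hat\Psi_j(e_l)$. By (3.1) and Lemma 1,

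$$E\hat\Psi_j(\phi)=E[w_j(Q)\phi(P)]-E\int\{w_j(Q)-w_j(t)\}\phi''(t)N(t)\,dt-\int w_j\phi''B.\tag{C.1}$$

By (A.2) and $\int N\le r^2/2$, the middle term is bounded in absolute value by

$$C\,\frac{r^3}h\sup_{|t-p|\le3h}|\phi''(t)|.\tag{C.2}$$

*Step 1: the matrix.* Take $\phi=e_l$, for which $|\phi''|\lesssim h^{-2}$ on the relevant range. The three terms of (C.1) are $S_{jl}(p)+O(r/h)$, $O(r^3/h^3)$, and $O(r^2/h^2)$. By (3.4), (A.3), and (A.4),

$$\hat A-E\hat A=O_P(\delta_nh^{-3/2}).\tag{C.3}$$

Hence $\hat A=S(p)+O_P(\zeta_n)$. In the positive semidefinite order, $S(p)$ is at least $L^{-1}(\mu_{j+l})_{j,l}$, which is positive definite. Therefore $S(p)^{-1}=O(1)$ and $\hat A^{-1}=S(p)^{-1}+O_P(\zeta_n)$.

The first column of $\hat A$ contains no correction. By (A.2), (A.3), and Assumption 2,

$$\hat A_{j0}=f(p)\mu_j+O_P\big(h^{\min(\gamma,1)}+r/h+\delta_n\big).\tag{C.4}$$

*Step 2: the mean of the residual.* Let $\Pi:=\sum_l\theta_le_l$ be the Taylor polynomial of $\Lambda$ at $p$, and put

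$$\hat R_j:=\mathbb E_n[w_j(Q)\tilde Y]-\hat\Psi_j(\Pi).$$

Then $\hat\theta(p;\tilde Y)-\theta(p)=\hat A^{-1}\hat R$. For $|t-p|\le3h$, we have $|\Lambda(t)-\Pi(t)|\lesssim h^s$ and $\Pi''(t)=\Lambda''(p)+O(h)$. Lemma 1 gives, for $|t-p|\le h$,

$$|\Pi''(t)B(t)-\Lambda''(p)B(p)|\lesssim r^2\min(1,h/H).$$

Using $E[\tilde Y\mid Z]=\Lambda(P)$ together with (C.1), (C.2), and (A.1), we obtain

$$E\hat R_j=\Lambda''(p)B(p)\mu_j+O(h^s).\tag{C.5}$$

*Step 3: the fluctuation of the residual.* We have $\tilde Y-\theta_0\mathsf Te_0-\theta_1\mathsf Te_1=\varepsilon(p)$, and $\theta_l=O(h^2)$ for $l\ge2$. Thus (C.3) gives

$$\hat R_j-E\hat R_j=(\mathbb E_n-E)[w_j(Q)\varepsilon(p)]+O_P(\sqrt h\,\delta_n).$$

The derivative of $\varepsilon(p)$ in $p$ is $-\Lambda''(p)(D-p)$, which is bounded. By (A.2), the function $\varphi_p:=h\{w_j(Q)\varepsilon(p)-w_j(P)\varepsilon\}$ therefore satisfies

$$|\varphi_p|\lesssim(h+r/h)(1+|\tilde Y|)1_p.$$

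It is Lipschitz in $p$ with constant $C(1+|\tilde Y|)/h$. Fact 1 with $\sigma\asymp\sqrt h\,(h+r/h)$, together with $E[\varepsilon\mid Z]=0$, yields

$$\hat R_j-E\hat R_j=\mathbb E_n[w_j(P)\varepsilon]+O_P(\zeta_n\delta_n).\tag{C.6}$$

*Step 4: conclusion.* By (C.4), (A.1), and $|B|\lesssim r^2$, replacing $\mu_j$ by $\hat A_{j0}/f(p)$ in (C.5) costs $O_P(h^s+\zeta_n\delta_n)$. Combining this with (C.6),

$$\hat R=\frac{\Lambda''(p)B(p)}{f(p)}\hat A\iota_0+\mathbb E_n[w(P)\varepsilon]+O_P(h^s+\zeta_n\delta_n).$$

Multiply by $\hat A^{-1}$, and use Step 1 and $\mathbb E_n[w(P)\varepsilon]=O_P(\delta_n)$. $\blacksquare$

## D Proof of Lemma 3

The function $m_W(p):=E[W\mid P=p]=(m_X(p)^\top,p\,m_X(p)^\top)^\top$ is Lipschitz. By (A.2) and (A.3),

$$\mathbb E_n[w_j(Q)\{W-m_W(p)\}]=O_P(h+r/h+\delta_n).$$

Since $\hat\theta(p;1)=\iota_0$ and $\hat A^{-1}=O_P(1)$, it follows that

$$\hat\theta_l(p;W)=1\{l=0\}\,m_W(p)+O_P(h+r/h+\delta_n).\tag{D.1}$$

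Because $|E[D-Q\mid Z]|\le r$, (A.2) and (A.3) also give

$$\mathbb E_n[w_0(Q)X\,\mathsf Te_l]=O(1+r/h)+O_P(\delta_n/h)=O_P(1).\tag{D.2}$$

By linearity, (3.5) is equivalent to

$$\mathbb E_n[w_0(Q)XW^\perp(p)^\top](\hat\beta-\beta)=\mathbb E_n[w_0(Q)X\tilde Y^\perp(p)],\qquad p\in\{a_0,b_0\}.\tag{D.3}$$

By (D.1), (D.2), (A.2), and (A.3), the matrix on the left equals

$$E[w_0(P)X\{W-m_W(P)\}^\top]+o_P(1)=(\bar\Sigma_p,\ p\bar\Sigma_p)+o_P(1),\qquad\bar\Sigma_p:=\int w_0f\,\Sigma .$$

The matrices $\bar\Sigma_p$ are bounded and have eigenvalues at least $L^{-2}$. Since $a_0\ne b_0$, the stacked matrix in (D.3) has an inverse that is $O_P(1)$.

On the right of (D.3), write

$$\tilde Y^\perp(p)=\tilde Y-\mathsf T\Pi-\sum_l\{\hat\theta_l(p;\tilde Y)-\theta_l\}\mathsf Te_l .$$

The average $\mathbb E_n[w_0(Q)X(\tilde Y-\mathsf T\Pi)]$ has mean $O(h^s+r^2)$ by (3.1). Its fluctuation is $O_P(\delta_n)$ by (A.3) and $\theta_l=O(h^l)$. The sum over $l$ contributes $O_P(h^s+r^2+\delta_n)$ by Lemma 2 and (D.2). This proves the bound for $\hat\beta$. The bound for $\hat\theta(p)$ follows from

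$$\hat\theta_l(p)=\hat\theta_l(p;\tilde Y)-(\hat\beta-\beta)^\top\hat\theta_l(p;W).$$

By (D.1), the difference between $h(\widehat{MTE}-MTE)$ and $\hat\theta_1(p;\tilde Y)-\theta_1(p)$ is

$$O_P\big((h^s+r^2+\delta_n)(h+r/h+\delta_n)\big)=O_P(h^s+\zeta_n\delta_n),$$

where the equality uses (A.1). Lemma 2 and $\iota_1^\top\iota_0=0$ complete the proof. $\blacksquare$

## E Proof of Theorem 4

Here $\zeta_n$ and $\sqrt{nh^7}$ are $O(n^{-c})$. Moreover, $S(p)=f(p)(\mu_{j+l})_{0\le j,l\le2}+O(h)$, and the odd moments of $K$ vanish. Hence $\iota_1^\top S(p)^{-1}=\iota_1^\top/(f(p)\mu_2)+O(h)$. Lemma 3 gives

$$\sqrt{nh^3}\,(\widehat{MTE}-MTE)=\frac{\mathbb G_n[g((P-p)/h)\varepsilon]}{f(p)\mu_2\sqrt h}+O_P(n^{-c}).\tag{E.1}$$

The leading term is $O_P(\sqrt{\log n})$ by (A.3).

We next treat the standard error. By (A.2) and Assumption 8, $E[w_0(Q)\varepsilon(p)^2]=v(p)+O(h+r/h)$. Fact 1 with $q=2$ and $F=C(1+\tilde Y^2)$ gives

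$$(\mathbb E_n-E)[w_0(Q)\varepsilon(p)^2]=O_P\big(\log n/(h\sqrt n)\big).$$

By Lemma 3 and the boundedness of $W$, $\max_{i\le n}|\hat\varepsilon_i(p)-\varepsilon_i(p)|=O_P(n^{-c})$. Minkowski's inequality with the nonnegative weights $w_0(Q_i)$, together with (C.4), now yields

$$\hat\sigma^2(p)=\frac{v(p)\int g^2}{\mu_2^2f(p)^2}+O_P(n^{-c}).\tag{E.2}$$

This proves the statement about the width.

Let $\varphi_p:=g((P-p)/h)\,\varepsilon\,\{v(P)\int g^2\}^{-1/2}$, taken to be zero when $P\notin I$. Replacing $v(P)$ by $v(p)$ changes $\varphi_p$ by a function with second moment $O(h^3)$. By Fact 1, it changes $h^{-1/2}\mathbb G_n\varphi_p$ by $O_P(\sqrt{h\log n})$. Thus (E.1) and (E.2) show that the studentized error equals $h^{-1/2}\mathbb G_n\varphi_p+O_P(n^{-c})$.

A change of variables gives

$$h^{-1}E[\varphi_p\varphi_{\check p}]=\rho\Big(\frac{p-\check p}h\Big),\qquad\rho(t):=\frac{\int g(u)g(u+t)\,du}{\int g^2}.$$

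Also, $E\varphi_p=0$ and $E|\varphi_p|^j\lesssim h$ for $j=2,3,4$. Apply Fact 2 with $\sigma\asymp\sqrt h$. After division by $\sqrt h$, its error is

$$O_P\big((nh^2)^{-1/4}\log^{3/2}n+(nh)^{-1/6}\log n\big).$$

The supremum in the theorem is therefore within $O_P(n^{-c})$ of a variable distributed as $\sup_{[0,(b_0-a_0)/h]}|\mathbb B|$, where $\mathbb B$ has covariance $\rho$.

The function $\rho$ has compact support, and $|\rho(t)|<1$ for $t\ne0$ by the Cauchy–Schwarz inequality. Furthermore,

$$1-\rho(t)=\frac{\int\{g(u+t)-g(u)\}^2du}{2\int g^2}=\frac{\lambda t^2}2+o(t^2).$$

Fact 3 applies. Since $\ell_nn^{-c}\to0$ and $\ell_n(c_{1-\alpha}-\ell_n)\to t_\alpha:=-\log\log[(1-\alpha)^{-1/2}]$, the coverage probability tends to $\exp(-2e^{-t_\alpha})=1-\alpha$. $\blacksquare$

## F Proof of Theorem 5

For part 1, the stated bandwidth satisfies Assumption 7 and $\delta_n\le h^s$. Lemma 3 and (A.3) give an error of $O_P(h^{s-1})=O_P(\mathcal R_n)$.

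For parts 2 and 3, fix a closed interval $J\subset(0,1)$ containing the closure of $I$ in its interior. Let $Z=(X,Q,\Xi)$ have independent components: $X$ is a vector of independent random signs, $Q$ is uniform on $J$, and $\Xi$ is uniform on $[0,1)$. Take $\hat P(Z)=Q$ and $\beta=0$.

Put $\Lambda_0(p):=(p+p^2)/4$, and consider $\Lambda=\Lambda_0+\Delta$ with $\Delta$ smooth, supported in $I$, and $|\Delta'|\le1/8$. Let $Y_0=0$, and given $(V,Z)$ let $Y_1$ be Bernoulli with mean $\Lambda'(V)\in[1/8,7/8]$. Given $Z$, the pair $(Y,D)$ takes the values $(1,1)$, $(0,1)$, and $(0,0)$ with probabilities

$$\Lambda(P),\qquad P-\Lambda(P),\qquad1-P.\tag{F.1}$$

The score $P$ will depend only on $(Q,\Xi)$. Assumptions 1 and 4 and the moment condition in Assumption 3 then hold.

Fix an infinitely differentiable $\psi$ supported in $[-1,1]$ with $|\psi|\le1/20$, $\psi'(0)\ne0$, and $\psi''(0)\ne0$. Write $\psi_b(p):=\psi((p-p_0)/b)$. We use the following elementary implication, valid for $b\le1$:

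$$\sup|\phi^{(i)}|\le Cb^{t-i}\ \text{ for }0\le i\le\lceil t\rceil\quad\Longrightarrow\quad\phi\in\mathcal H^t(2C).\tag{F.2}$$

It follows by treating increments shorter and longer than $b$ separately. Steps 1–3 assume $r_n>0$; otherwise Step 4 suffices.

*Step 1: two indistinguishable designs.* Put $\tau:=r_n/2$. Let $d(q)=(d_{-2}(q),\dots,d_2(q))$ satisfy

$$|d_j|\le1/5,\qquad\sum_jd_j=0,\qquad\sum_jjd_j=0.\tag{F.3}$$

Choose a measurable function $j_d(q,u)$ that equals $j$ on a set of $u\in[0,1)$ of length $1/5+d_j(q)$. For an integer $m$ and $\xi\in[0,1)^m$, let $u_\xi(z)$ be the fractional part of $mz+\xi_{\lfloor mz\rfloor+1}$. Define

$$P:=Q+\tau\,j_d(Q,u_\xi(\Xi)).$$

Then $|P-Q|\le r_n$. For every $\xi$, the variable $u_\xi(\Xi)$ is uniform and independent of $Q$. Hence, on $I$,

$$f(p)=\frac1{|J|}\Big\{1+\sum_jd_j(p-j\tau)\Big\}.\tag{F.4}$$

Now draw $\xi$ uniformly, independently of the instruments. With probability at least $1-n^2/m$, the variables $\Xi_1,\dots,\Xi_n$ fall in distinct cells $[(i-1)/m,i/m)$. Conditionally on instruments for which this happens, the $u_\xi(\Xi_i)$ are independent and uniform. By (F.1), the $(Y_i,D_i)$ are then independent, with laws determined by the values at $q=Q_i$ of

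$$\sum_j\big(\tfrac15+d_j(q)\big)(q+j\tau)=q\qquad\text{and}\qquad\sum_j\big(\tfrac15+d_j(q)\big)\Lambda(q+j\tau).$$

Write $\mathsf A\phi(q):=\frac15\sum_{j=-2}^2\phi(q+j\tau)$, and compare the designs $(d,\Lambda_0)$ and $(0,\Lambda_0+\Delta)$. Because $\Lambda_0$ is quadratic, the last displayed function is the same in both designs if

$$\frac{\tau^2}4\sum_jj^2d_j=\mathsf A\Delta.\tag{F.5}$$

In that case, the two mixture distributions of the sample are within $n^2/m$ in total variation.

The MTEs in the two designs do not depend on $\xi$ and differ by $|\Delta'(p_0)|$ at $p_0$. Under one of the mixtures, any estimator therefore errs by at least $|\Delta'(p_0)|/2$ with probability at least $(1-n^2/m)/2$. The same is true for some fixed $\xi$. Letting $m\to\infty$ with $n$ fixed gives a worst-case probability of at least $1/2$. It remains to choose $d$ and $\Delta$.

*Step 2: the first exponent.* Let $b:=r_n^{2/\max(s,\gamma+2)}$ and $a:=\mathsf A\psi_b$. Set

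$$d(q):=a(q)\,(0,1,-2,1,0),\qquad\Delta:=\tfrac12\tau^2\psi_b.$$

Conditions (F.3) and (F.5) hold. By (F.4),

$$|J|f(p)=1+a(p+\tau)-2a(p)+a(p-\tau)\ge4/5.$$

The $i$th derivative of this second difference is $O(r_n^2b^{-2-i})=O(b^{\gamma-i})$. Also, $\Delta^{(i)}=O(r_n^2b^{-i})=O(b^{s-i})$. By (F.2), both designs lie in $\mathcal M(r_n)$ when $L$ is large. Finally,

$$|\Delta'(p_0)|\asymp r_n^2/b=r_n^{2-2/\max(s,\gamma+2)}.$$

*Step 3: the second exponent.* We now cancel the change in the density exactly. Let $b:=r_n^{3/(s+1)}$ and $a:=\mathsf A\psi_b$. Set

$$d(q):=a(q)\,(0,1,-2,1,0)-a(q-\tau)\,(1,-2,1,0,0),$$

$$\Delta(p):=\tfrac12\tau^2\{\psi_b(p)-\psi_b(p-\tau)\}.$$

Condition (F.3) holds. Since $\sum_jj^2d_j(q)=2\{a(q)-a(q-\tau)\}$, so does (F.5). In (F.4), the two parts of $d$ contribute $a(p+\tau)-2a(p)+a(p-\tau)$ with opposite signs. Thus $f=1/|J|$ on $I$ in both designs.

We have $\Delta^{(i)}=O(r_n^3b^{-1-i})=O(b^{s-i})$, so both designs lie in $\mathcal M(r_n)$. Because $s>2$, $\tau/b\to0$. Consequently,

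$$|\Delta'(p_0)|=\frac{\tau^3}{2b^2}\,|\psi''(0)+o(1)|\asymp r_n^{3(s-1)/(s+1)}.$$

*Step 4: sampling error.* Take $P=Q$ and $b:=(\log n/n)^{1/(2s+1)}$. Choose $m\asymp1/b$ points $p_i\in\mathcal P$ at mutual distance at least $2b$, and let $\Delta_i(p):=c_0b^s\psi((p-p_i)/b)$. These designs lie in $\mathcal M(r_n)$, and their MTEs are at least $c_0|\psi'(0)|b^{s-1}$ apart.

The probabilities (F.1) are bounded away from zero. Bounding Kullback–Leibler divergence by chi-square divergence shows that the pairwise divergences of the sample distributions are at most $\mathcal K:=Cc_0^2nb^{2s+1}=Cc_0^2\log n$. By Fano's inequality, every rule for selecting $i$ has worst-case error probability at least $1-(\mathcal K+\log2)/\log m$. This exceeds $1/2$ for small $c_0$ and large $n$, which gives a lower bound of order $b^{s-1}$.

The largest of the three lower bounds is of order $\mathcal R_n$, which proves part 2.

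For $(s,\gamma)=(3,2)$, Steps 3 and 4 alone give this order, and both have $f=1/|J|$ on $I$. In these designs, $E[\varepsilon^2\mid P=p]$ is a polynomial in $p$, $\Lambda(p)$, and $\Lambda'(p)$, and is therefore Lipschitz. It is bounded away from zero because $\varepsilon$ takes two values that differ by one, each with conditional probability at least $p/8$. Assumption 8 thus holds for large $L$, which proves part 3. $\blacksquare$

## G Proof of Proposition 1

Use the outcome model of Appendix F with $\Lambda=\Lambda_0$. Let $\chi$ be smooth and compactly supported, with $|\chi|\le1$ and $\chi(u)=u/4$ on $[-2,2]$. Put $\bar\chi(q):=\chi((q-p_0)/h)$.

Each correction term in (3.4) is $o_P(1)$, by (A.2)–(A.4), Lemma 1, and $\nu\lesssim r^2$. The design matrix is therefore $S(p_0)+o_P(1)$ whichever corrections are omitted.

For part 1, let $Z=P$ be uniform on $J$ and define $Q$ by $P=Q+r_n\bar\chi(Q)$. This relation is a bijection of $J$ because $r_n/h\to0$. When $|Q-p_0|\le h$,

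$$E[Y\mid Z]=\Lambda_0\Big(p_0+\big(1+\tfrac{r_n}{4h}\big)(Q-p_0)\Big).$$

The uncorrected fit reproduces this quadratic exactly. By (A.3), its slope has error $\Lambda_0'(p_0)\,r_n/(4h)+O_P(\delta_n/h)$.

For part 2, let $Z=(Q,\Xi)$ be as in Appendix F and put $a:=(1+\bar\chi)/4$. Using $\Xi$, set $P=Q+r_n$ with conditional probability $a(Q)$, set $P=Q-r_n$ with conditional probability $a(Q-r_n)$, and set $P=Q$ otherwise. The masses moved from $q$ to $q+r_n$ and from $q+r_n$ to $q$ are equal, so $f=1/|J|$ on $I$. For $|q-p_0|\le h$,

$$E[(P-Q)^2\mid Q=q]=r_n^2\{c_n+e_1(q)/8\},\qquad c_n:=\tfrac12-\tfrac{r_n}{16h}.$$

With the second correction omitted, the residual vector is $\mathbb E_n[w(Q)(Y-\mathsf T\Lambda_0)]$. By (3.1) and (A.3), it equals

$$\tfrac14E[w(Q)(P-Q)^2]+O_P(\delta_n)=\tfrac14r_n^2\,S(p_0)\,(c_n\iota_0+\iota_1/8)+O_P(\delta_n).$$

Multiplying by $h^{-1}\iota_1^\top\{S(p_0)+o_P(1)\}^{-1}$ gives the result. $\blacksquare$
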